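# Sharp Order Bounds for Non-Saturating Linear Control of Antistable Plants with Asymmetric Actuator Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a linear plant, the single-layer *admissibility-preserving control* (APC) law of Kumar, Kumar, and Sinha produces a linear closed loop that is not allowed to saturate. This paper determines how many states such a loop needs in order to use an actuator whose two limits differ by a factor $\rho$. The plant is controllable and has one input, and all its poles lie in the open right half-plane. The loop is linear and time invariant, and its internal state may be initialized freely. After both limits are enlarged by a fixed factor $\Lambda>1$, it must recover every state that the original actuator could recover. As $\rho\to\infty$, the least order is $\Theta(1)$, $\Theta(\ln\rho\,\ln\ln\rho)$, or $\Theta(\rho^{1/3})$, and a count of the poles decides which. In the last class, the best factor at a sufficiently large order $D$ satisfies $\Lambda-1\asymp\rho^{2/3}D^{-2}+\rho D^{-3}$ uniformly in $\rho\ge1$, with plant-dependent constants. The lower bounds hold even if the loop is redesigned for each initial state. The upper bounds are attained by APC with one fixed stable reference generator.

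## I. Introduction

An exponentially unstable plant can be recovered only from a bounded set of states, and the actuator determines that set. When the actuator is much stronger in one direction, a controller may leave most of the extra strength unused. It is therefore useful to know how complex a controller must be before this loss becomes small.

The null controllable region of a linear plant is well understood for symmetric [2] and asymmetric [3] limits. Nonlinear feedback can cover its compact subsets, whereas saturated static linear feedback cannot do so for a plant with three real unstable poles [4]. A one-sided actuator gives local controllability of a controllable single-input plant exactly when no pole is real [5]. Designs for unequal limits use polyhedral invariant sets [6], shifted equilibria [7], and control Lyapunov functions [8].

Kumar, Kumar, and Sinha [1] treat strict-feedback systems by passing the command through an *admissibility-preserving input realization* (APIR), which keeps the two limits distinct. Their tracking theorem is regional, and they do not compare its region with the largest possible one. Their command cancels the APIR nonlinearity. On a linear plant, the realized input is thus the response of a linear system, and its capabilities depend on the order of that system.

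Appending linear dynamics and choosing their initial state is a standard way to enlarge such a region, both in predictive control [9] and in command governors [10]. For ellipsoidal invariant sets in discrete time, appended dynamics of the same order as the plant suffice [9]. We know of no earlier bounds on how the order must grow with the asymmetry when the benchmark is the whole recoverable set.

The proofs borrow three tools. The first is Jackson's positive kernel [11]. The second is an averaging argument for shift-invariant spaces [12], which limits how concentrated a nonnegative linear response can be, a question also studied for matrix-exponential distributions [13]. The third is the classical limit on the simultaneous decay of a function and its Fourier transform [14].

For controllable single-input plants with all poles in the open right half-plane, this paper contributes the following.

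- The order needed to recover all recoverable states with a fixed actuator margin is determined up to constants for every plant. It is bounded, of order $\ln\rho\,\ln\ln\rho$, or of order $\rho^{1/3}$ (Theorem 5).
- In the last class, which includes every plant with at least three real poles, the margin is determined up to constants jointly in the asymmetry and the order, for large orders (Theorems 1 and 2). The cube-root lower bound also holds for arbitrary finite-dimensional input families (Proposition 1).
- These bounds give the order of the reference generator that single-layer APC needs (Corollary 1). In the last class, APC at a fixed order has a worst-case loss proportional to $\rho$ under every tuning. Symmetrizing the limits costs the same, up to a constant.

## II. Problem Formulation

Consider the plant

$$\dot x=Ax+bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R. \tag{1}$$

**Assumption 1.** The pair $(A,b)$ is controllable, and every eigenvalue (pole) of $A$ has positive real part.

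Assumption 1 is in force throughout. In companion form, (1) is a strict-feedback system with linear drifts and unit gains, so it belongs to the class studied in [1].

After rescaling $u$ and possibly reversing its sign, the actuator interval is

$$\mathbb U_\rho=[-\varepsilon,1],\qquad \varepsilon=1/\rho,\qquad \rho\ge1 .$$

An input is *admissible* if it takes values in $\mathbb U_\rho$ for all $t\ge0$. For a bounded input, put $\mathcal Mu=-\int_0^\infty e^{-At}b\,u(t)\,dt$. Then

$$x(t)=e^{At}\big(x(0)-\mathcal Mu\big)+\mathcal M[u(t+\cdot)]. \tag{2}$$

The trajectory is bounded exactly when $\mathcal Mu=x(0)$, and we then say that $u$ *recovers* $x(0)$. If also $u(t)\to0$, then $x(t)\to0$. The set

$$\mathcal C_\rho=\{\mathcal Mv:\ v\text{ is admissible}\}$$

contains every state from which any controller can keep the plant bounded.

Let $\mathcal S_D$ be the set of real functions that solve some homogeneous linear differential equation with constant coefficients and order at most $D$. The coefficients may differ from one function to another. Every signal in an autonomous linear time-invariant loop with $D$ states belongs to $\mathcal S_D$. A *generator of order $D$* is the solution space of one such equation of order $D$ with a Hurwitz characteristic polynomial.

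**Problem 1 (Authority at a given order).** Estimate $\Lambda_D(\rho)$, the infimum of all $\Lambda>0$ such that every state in $\mathcal C_\rho$ is recovered by some $u\in\mathcal S_D$ with values in $\Lambda\mathbb U_\rho$. Estimate also $\bar\Lambda_D(\rho)$, the same infimum when all these inputs must come from a single generator of order at most $D$.

Clearly $1\le\Lambda_D\le\bar\Lambda_D\le\infty$. We prove lower bounds for $\Lambda_D$ and upper bounds for $\bar\Lambda_D$.

**Problem 2 (Order at a given authority).** For fixed $\Lambda>1$, find the growth as $\rho\to\infty$ of

$$D(\rho,\Lambda)=\min\{D:\Lambda_D(\rho)\le\Lambda\},\qquad \bar D(\rho,\Lambda)=\min\{D:\bar\Lambda_D(\rho)\le\Lambda\}.$$

The answer depends on one integer. Set $m=0$ if no pole is real. Otherwise, **let $m$ be the number of poles, counted with multiplicity, whose real part is at least the smallest real pole.**

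**Remark 1.** An ideal controller that uses only the symmetric part of $\Lambda\mathbb U_\rho$ recovers $\mathcal C_\rho$ with $\Lambda=\rho$. This is the benchmark for symmetrization. Like $\Lambda_D$, it is a worst case over initial states.

Below, $c$ and $C$ are positive constants that depend only on the plant unless stated otherwise, and they may change from line to line. The symbol $\asymp$ denotes equality up to such constants. Integrals without limits are over $(0,\infty)$, $\|\cdot\|$ is the norm of $L^1(0,\infty)$, and $\psi^\pm=\max\{\pm\psi,0\}$.

## III. The Order–Authority Tradeoff

We first restate both problems in terms of scalar functions. We then construct a generator that works for every plant, treat the cases $m\ge3$ and $m\le2$ separately, and return to APC.

### A. Dual Description

Let $E=\{t\mapsto\ell^\top e^{-At}b:\ell\in\mathbb R^n\}$. By controllability, $E$ is the whole real solution space of $\prod_j(\partial_t+\lambda_j)\psi=0$, where the $\lambda_j$ are the poles. In particular, $E$ is shift invariant.

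For $\psi\in E$, let $v_\psi=1$ where $\psi>0$ and $v_\psi=-\varepsilon$ elsewhere, and put

$$H(\psi)=\int\psi v_\psi=\|\psi^+\|+\varepsilon\|\psi^-\|\ \ge\ \varepsilon\|\psi\| .$$

Every admissible $f$ satisfies

$$H(\psi)-\int\psi f=\int|\psi|\,|v_\psi-f|. \tag{3}$$

**Lemma 1 (Duality).**

(a) If $\Lambda>\Lambda_D(\rho)$, then for each $\psi\in E$ some admissible $f\in\mathcal S_D$ satisfies $\int\psi f=H(\psi)/\Lambda$.

(b) Let $V$ be a generator of order at most $D$. If for each $\psi\in E$ with $\|\psi\|=1$ some admissible $f\in V$ satisfies $\int\psi f\ge H(\psi)/\Lambda$, then $\bar\Lambda_D(\rho)\le\Lambda$.

*Proof.* The functionals $\ell^\top\mathcal M$ are exactly the maps $u\mapsto\int\psi u$ with $\psi\in E$. Hence $H$ is the support function of $\mathcal C_\rho$. For (a), recover the state $\mathcal Mv_\psi$ by an input $\Lambda f$. For (b), the admissible elements of $V$ form a compact convex set. Its image under $\Lambda\mathcal M$ has support function at least $H$, so it contains $\mathcal C_\rho$. ∎

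The integer $m$ decides whether a one-signed element of $E$ can be tangent to zero.

**Lemma 2 (Tangency).**

(a) If $m\le2$, a nonzero $\psi\in E$ with $\psi\le0$ on $[0,\infty)$ has no multiple zero. If $m=0$, no such $\psi$ exists.

(b) Let $m\ge3$, and let $\lambda$ be the smallest real pole. There are a function $q$ with $e^{-\lambda t}q\in E$, a time $t_0>0$, and a set $Z$, equal to $\{t_0\}$ or to an arithmetic progression starting at $t_0$, such that

$$q(t_0)=0,\qquad q(t)\ge c\min\{1,\operatorname{dist}(t,Z)^2\}\quad(t\ge0).$$

*Proof.* (a) When $m\le2$, every nonreal mode of $E$ decays strictly more slowly than every real mode. If $\psi$ contains a nonreal mode, then $\psi(t)=t^je^{-\sigma t}(P(t)+o(1))$, where $P$ is a nonzero sum of sinusoids. Since $P$ is almost periodic with mean zero, $\limsup P>0$, which is a contradiction. Thus $\psi$ contains only real modes and solves an equation of order $m$. Both claims follow from uniqueness of solutions.

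(b) Suppose first that there are two further real poles $\lambda+a_1$ and $\lambda+a_2$, with $a_1,a_2\ge0$. Let $q$ solve $\partial_t(\partial_t+a_1)(\partial_t+a_2)q=0$ with $q(1)=\dot q(1)=0$ and $\ddot q(1)=1$. The function $\dot q$ has only one real zero, so $q$ decreases before $t=1$ and increases afterward. Take $Z=\{1\}$.

Otherwise there is a pair of poles $\lambda+a\pm i\omega$ with $a\ge0$ and $\omega>0$. Let $g$ solve $\ddot g+2a\dot g+(a^2+\omega^2)g=0$ with $g(0)=1$ and $\dot g(0)=0$. Choose $t_0>0$ so that $\ddot g<0$ on $[-t_0,0]$, and set $q(t)=1-g(t-t_0)$. If $a>0$, the quantity $g^2+\dot g^2/(a^2+\omega^2)$ decreases strictly to zero, so $Z=\{t_0\}$ works. If $a=0$, then $g(t)=\cos\omega t$, and we take the progression with step $2\pi/\omega$. ∎

### B. A Generator for Every Plant

Let $\beta=\frac14\min_j\operatorname{Re}\lambda_j$, and define

$$V_D=\operatorname{span}\{e^{-\beta t},e^{-2\beta t},\dots,e^{-D\beta t}\}.$$

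Smoothing a switch of $v_\psi$ costs an amount governed by the slope of $\psi$ there. The next lemma uses the fact that this slope is small whenever $H(\psi)$ is small.

**Lemma 3 (Cost of smoothing).** For every $\psi\in E$ with $\|\psi\|=1$, there is an admissible $f\in V_D$ such that

$$H(\psi)-\int\psi f\le C\big(H(\psi)^{1/3}D^{-2}+D^{-3}\big). \tag{4}$$

*Proof.* *Step 1: Change of variable.* Write $H=H(\psi)$. Put $e^{-\beta t}=\sin^2(\theta/2)$ for $\theta\in(0,\pi]$, and

$$\tilde\psi(\theta)=\psi(t(\theta))\,|t'(\theta)|=\beta^{-1}\psi(t(\theta))\cot(\theta/2).$$

We have $|\psi^{(j)}(t)|\le Ce^{-2\beta t}\le C\theta^4$ for $j\le2$, and $|t^{(j)}(\theta)|\le C\theta^{-j}$ for $1\le j\le3$. Consequently,

$$|\tilde\psi^{(j)}(\theta)|\le C_0\theta^{3-j}\quad(j=0,1,2),\qquad\tilde\psi(\pi)=0 .$$

Let $\mathcal Z$ be the set of zeros of $\tilde\psi$ in $(0,\pi)$. If $\psi$ has $n$ zeros in an interval of length $l$, then by Rolle's theorem each of $\psi,\dots,\psi^{(n-1)}$ vanishes there. The differential equation then shows that their largest modulus $M$ on the interval satisfies $M\le ClM$, so $l\ge c$. Thus $\psi$ has at most $C$ zeros per unit time. Since $\theta\le\pi e^{-\beta t/2}$, it follows that $\sum_{z\in\mathcal Z}z^{2/3}\le C$.

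*Step 2: Slopes at the zeros.* For $z\in\mathcal Z$, let $s_z=|\tilde\psi'(z)|$. For $\theta\in(0,\pi]$ with $|\theta-z|\le z$,

$$|\tilde\psi(\theta)-\tilde\psi'(z)(\theta-z)|\le C_0z(\theta-z)^2. \tag{5}$$

Hence $\tilde\psi\ge s_z|\theta-z|/2$ on one side of $z$, up to the distance $s_z/(2C_0z)\le z/2$. This stretch cannot reach $\pi$, because $\tilde\psi(\pi)=0$. Integrating over it gives $H\ge\|\psi^+\|\ge cs_z^3/z^2$. Therefore

$$\sum_{z\in\mathcal Z}s_z\le CH^{1/3}\sum_{z\in\mathcal Z}z^{2/3}\le CH^{1/3}.$$

For $0<h\le\pi$, let $\Psi(h)$ be the integral of $|\tilde\psi|$ over the points of $(0,\pi)$ within distance $h$ of $\mathcal Z$. The zeros $z\le h$ contribute at most $Ch^4$ together. By (5), each other zero contributes at most $s_zh^2+C_0zh^3$. Thus

$$\Psi(h)\le C(H^{1/3}h^2+h^3). \tag{6}$$

*Step 3: Positive smoothing.* Let $L=\lfloor D/6\rfloor+1$ and

$$\kappa(\theta)=\left(\frac{\sin(L\theta/2)}{L\sin(\theta/2)}\right)^6,\qquad p=\kappa\Big/\!\int_{-\pi}^{\pi}\kappa .$$

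The function $\kappa$ is an even trigonometric polynomial of degree $3(L-1)$. On $[-\pi,\pi]$ it satisfies $0\le\kappa\le\min\{1,(\pi/(L|\theta|))^6\}$, and its integral is at least $c/L$. It follows that $\int_{-\pi}^\pi|\xi|^jp(\xi)\,d\xi\le CD^{-j}$ for $j=2,3$.

Regard $v_\psi$ as an even $2\pi$-periodic function of $\theta$, and set $f=(1-\kappa)(p*v_\psi)$. This function is admissible. It is an even trigonometric polynomial of degree at most $D$ that vanishes at $\theta=0$. It is therefore a polynomial in $\sin^2(\theta/2)$ without constant term, so $f\in V_D$.

For almost all $\theta\in(0,\pi)$, the values $v_\psi(\theta-\xi)$ and $v_\psi(\theta)$ can differ only if $\operatorname{dist}(\theta,\mathcal Z)\le|\xi|$. By (3),

$$H-\int\psi f\le2\int_{-\pi}^\pi\Psi(|\xi|)p(\xi)\,d\xi+\int_0^\pi|\tilde\psi|\kappa\,d\theta .$$

The last term is at most $CD^{-4}$, and (6) now gives (4). ∎

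**Theorem 1 (Universal upper bound).** There is a plant-dependent $D_0$ such that, for all $D\ge D_0$ and $\rho\ge1$,

$$\bar\Lambda_D(\rho)\le1+C\left(\frac{\rho^{2/3}}{D^2}+\frac{\rho}{D^3}\right).$$

If $m=0$, then $\bar\Lambda_D(\rho)\le1+CD^{-2}$ in the same range.

*Proof.* Since $H(\psi)\ge1/\rho$, the right side of (4) is at most $\delta H(\psi)$, where $\delta=C(\rho^{2/3}D^{-2}+\rho D^{-3})$. Choose $c_1$ so that $\delta\le1/2$ whenever $\rho\le\rho_0:=c_1D^3$, and choose $D_0$ so that $\rho_0\ge1$. For $\rho\le\rho_0$, Lemma 1(b) gives $\bar\Lambda_D(\rho)\le1+2\delta$.

For $\rho>\rho_0$, we have $\mathcal C_\rho\subset\mathcal C_{\rho_0}$. These states are recovered by inputs in $V_D$ with values in $2\mathbb U_{\rho_0}\subset(2\rho/\rho_0)\mathbb U_\rho$. Hence $\bar\Lambda_D(\rho)\le C\rho/D^3$.

If $m=0$, Lemma 2(a) and compactness give $H(\psi)\ge\|\psi^+\|\ge c$ on the unit sphere of $E$. We may then take $\delta=CD^{-2}$ for every $\rho$. ∎

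### C. Plants with $m\ge3$

For these plants, some recoverable states require a short pulse at a positive time. The next lemma shows that a signal of low order cannot produce one, whatever its poles. It is the $L^1$ form of the argument in [12].

**Lemma 4 (Concentration).** If $f\in\mathcal S_D$, then for all $t\in\mathbb R$ and $r>0$,

$$|f(t)|\le\frac Dr\int_{t-r}^{t+r}|f| .$$

*Proof.* The function $f$ lies in a shift-invariant space of analytic functions of dimension at most $D$. Give this space the norm of $L^1(0,r)$. By Auerbach's lemma, it has a basis of unit vectors $\phi_j$ whose coordinate functionals have norm one. Every element $g$ then satisfies $|g|\le\Phi\int_0^r|g|$, where $\Phi=\sum_j|\phi_j|$ and $\int_0^r\Phi\le D$. Choose $s\in[0,r]$ with $\Phi(s)\le D/r$, and evaluate $g=f(\cdot+t-s)$ at $s$. ∎

**Theorem 2 (Matching lower bound).** If $m\ge3$, then for all $D\ge1$ and $\rho\ge1$,

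$$\Lambda_D(\rho)\ge1+c\left(\frac{\rho^{2/3}}{D^2}+\frac{\rho}{D^3}\right).$$

*Proof.* Take $\lambda,q,t_0,Z$ from Lemma 2(b). Fix $r\in(0,t_0]$ so small that the intervals $(z-r,z+r)$, $z\in Z$, are disjoint and $\ddot q\ge c$ on $J=[t_0-r,t_0+r]$. Define

$$\psi_w=e^{-\lambda t}(w^2-q)\in E,\qquad N_w=\{t\ge0:q(t)<w^2\}.$$

There is $w_0>0$ such that the following hold for $0<w\le w_0$:

- every point of $N_{2w}$ lies within $Cw\le r/8$ of $Z$;
- $N_w\cap J$ is an interval $(t_-,t_+)$ of length $\asymp w$;
- $\|\psi_w^+\|\asymp w^3$ and $\|\psi_w\|\le C$.

Let $f\in\mathcal S_D$ be admissible.

*Step 1: Pulses that are too short.* The function $\nu=(f+\varepsilon)e^{-\lambda t}$ belongs to $\mathcal S_{D+1}$ and is nonnegative for $t\ge0$. Apply Lemma 4 with radius $r/2$ near each point of $Z$, and sum. This gives

$$\int_{N_{2w}}\nu\le CDw\,\|\nu\|. \tag{7}$$

Choose $w=c/D\le w_0$ so that the right side is at most $\|\nu\|/2$. Since $q\ge4w^2$ outside $N_{2w}$,

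$$\int\psi_w(f+\varepsilon)=\int(w^2-q)\nu\le w^2\|\nu\|-2w^2\|\nu\|\le0 .$$

Thus $\int\psi_wf\le C\varepsilon$, whereas $H(\psi_w)\ge cD^{-3}$. Lemma 1(a) gives $\Lambda_D(\rho)\ge c\rho/D^3$. This proves the theorem when $\rho\ge C_1D^3$, for a sufficiently large constant $C_1$.

*Step 2: Pulses whose edges are too sharp.* Let $\rho\le C_1D^3$. It remains to show that $\Lambda_D-1\ge c\rho^{2/3}D^{-2}$. Take $w=w_0\rho^{-1/3}$, so that $w\ge c/D$ and $H(\psi_w)\le Cw^3$. Take $h=c_2/D$, with $c_2$ so small that $h\le t_+-t_-$ and $h\le r/(40D)$. Write $v=v_{\psi_w}$ and $\Delta=\int_J|f-v|$.

We claim that $\Delta>h/2$. Suppose otherwise, and put $g=f(\cdot+h)-f\in\mathcal S_D$. The function $v$ jumps upward by at least one at $t_-$, so

$$\int_{t_--h}^{t_-}g\ge h-\Delta\ge h/2 .$$

Hence $g(t)\ge1/2$ for some $t\in[t_--h,t_-]$. On $J$, the function $v$ has only two jumps, each of size at most two. Lemma 4 with radius $r/2$ therefore gives

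$$g(t)\le\frac{2D}{r}(4h+2\Delta)\le\frac{10Dh}{r}\le\frac14,$$

which is a contradiction.

Since $|f-v|\le2$, the points within $h/32$ of $\{t_-,t_+\}$ contribute at most $h/4$ to $\Delta$. At the other points of $J$, the bound $\ddot q\ge c$ gives

$$|q(t)-w^2|\ge c\,|t-t_-|\,|t-t_+|\ge cwh .$$

By (3), $H(\psi_w)-\int\psi_wf\ge cwh^2\ge c(h/w)^2H(\psi_w)$. Lemma 1(a) now yields $\Lambda_D-1\ge c(h/w)^2\ge c\rho^{2/3}D^{-2}$. ∎

For a single family of inputs, the cube-root bound does not require time invariance.

**Proposition 1 (Arbitrary input families).** Let $m\ge3$, and let $W$ be any $D$-dimensional space of bounded measurable functions. If every state in $\mathcal C_\rho$ is recovered by an input in $W$ with values in $\Lambda\mathbb U_\rho$, then $\Lambda\ge c\rho/D^3$.

*Proof.* Apply Auerbach's lemma to $e^{-\lambda t}(W+\mathbb R)\subset L^1(0,\infty)$. It gives $\Phi\ge0$ with $\|\Phi\|\le D+1$ such that $|\nu|\le\|\nu\|\Phi$ almost everywhere, for every $\nu$ in this space.

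For each $t\ge0$, the set of $s\in[0,r/2]$ with $t+s\in N_{2w}$ has measure at most $Cw$. By Fubini's theorem, some such $s$ satisfies

$$\int_{\{t\ge0:\ t+s\in N_{2w}\}}\Phi\le CDw .$$

Thus (7) holds with $q(\cdot+s)$ in place of $q$. The function $e^{-\lambda t}q(t+s)$ belongs to $E$, is nonnegative, and vanishes at $t_0-s\ge r/2$. The rest of Step 1 applies unchanged. ∎

**Remark 2.** Proposition 1 covers any one time-varying linear controller with any fixed feedforward. It also bounds the feasible set of a predictive controller whose planned inputs, including their tails, lie in a space of dimension $D$.

### D. Plants with $m\le2$

Short pulses at positive times are no longer needed. The difficult states now require an input that remains small for a time of order $\ln\rho$ and then rises.

**Theorem 3 (Cost of waiting).** Let $n\ge2$, $m\in\{1,2\}$, and $\Lambda>1$. As $\rho\to\infty$,

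$$D(\rho,\Lambda)\ge\big(\pi^{-2}-o(1)\big)\ln\rho\,\ln\ln\rho .$$

*Proof.* Let $\lambda$ be the largest real pole, and set

$$T=(\ln\rho-2\ln\ln\rho)/\lambda,\qquad\text{so that}\quad\varepsilon e^{\lambda T}=(\ln\rho)^{-2}.$$

Write $D=D(\rho,\Lambda)$ and $\Lambda'=\Lambda+1$. Some $u\in\mathcal S_D$ with values in $\Lambda'\mathbb U_\rho$ recovers the state $\mathcal M\mathbf 1_{[T,\infty)}$. The function $\mu=u+\Lambda'\varepsilon$ takes values in $[0,2\Lambda']$. Its Laplace transform $F$ is analytic for $\operatorname{Re}s>0$ and is a strictly proper rational function of degree at most $D+1$. Put

$$G(s)=e^{sT}F(s)=\int e^{s(T-t)}\mu(t)\,dt .$$

*Step 1: Bounds in a strip.* Since $u-\mathbf 1_{[T,\infty)}$ annihilates $E$, the function $G(s)-(1+\Lambda'\varepsilon e^{sT})/s$ vanishes at every plant pole, with multiplicity. In particular, $G(\lambda)\to1/\lambda$.

If some pole $p$ has $\operatorname{Re}p<\lambda$, then $G(p)\to1/p$. Otherwise $\lambda$ is a double pole, and $G'(\lambda)\to-1/\lambda^2$. Because $G$ is convex on $(0,\infty)$, we then have $G(p)\ge G(\lambda)$ for $p=\lambda/2$ and large $\rho$. In both cases, $|G(p)|\ge c$ at a fixed point with $0<\operatorname{Re}p<\lambda$.

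Fix $a\in(0,\operatorname{Re}p)$, and let $d=\lambda-a$. Constants may now depend on $a$ and $\Lambda$. Splitting the integral at $t=T$ gives a constant $M$ such that

$$|G(s)|\le G(\lambda)+2\Lambda'/a\le M\qquad(a\le\operatorname{Re}s\le\lambda).$$

*Step 2: Attenuation across the strip.* Let $\alpha=\pi(\operatorname{Re}p-a)/d$. On the left edge of the strip, the harmonic measure at $p$ has density [15]

$$P(\omega)=\frac1{2d}\,\frac{\sin\alpha}{\cosh(\pi(\omega-\operatorname{Im}p)/d)-\cos\alpha}\ \ge\ ce^{-\pi|\omega|/d}.$$

The function $\ln|G/M|$ is subharmonic and nonpositive, so

$$-C\le\ln|G(p)/M|\le\int_{\mathbb R}\ln|G(a+i\omega)/M|\,P(\omega)\,d\omega .$$

For $Y=(d/\pi)\ln T$, it follows that $\int_{-Y}^Y\ln|G(a+i\omega)/M|\,d\omega\ge-CT$. Using also $|G(\lambda+i\omega)|\le M$, we obtain

$$\int_{-Y}^{Y}\ln\left|\frac{F(a+i\omega)}{F(\lambda+i\omega)}\right|d\omega\ \ge\ \frac{2d^2}{\pi}\,T\ln T-CT. \tag{8}$$

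*Step 3: Counting factors.* For every $z\in\mathbb C$,

$$\int_{\mathbb R}\left|\ln\frac{|a+i\omega-z|}{|\lambda+i\omega-z|}\right|d\omega=\pi\,\big||a-\operatorname{Re}z|-|\lambda-\operatorname{Re}z|\big|\le\pi d .$$

The function $F$ has at most $2D+1$ finite zeros and poles in total, so the left side of (8) is at most $(2D+1)\pi d$. Hence $D\ge(d/\pi^2-o(1))\,T\ln T$. Since $\lambda T\sim\ln\rho$ and $a$ can be taken arbitrarily small, the claim follows. ∎

**Theorem 4 (Matching construction).** Let $m\le2$ and $\Lambda>1$. For all sufficiently large $\rho$,

$$\bar D(\rho,\Lambda)\le C_\Lambda\ln\rho\,\ln\ln\rho,$$

where $C_\Lambda$ depends on the plant and on $\Lambda$.

*Proof.* *Step 1: Two consequences of Lemma 2(a).* Write $|\psi|_s=\max_{j<n}|\psi^{(j)}(s)|$. There are $c_0,L_0>0$ such that every $\psi\in E$ has the following properties.

(i) If $\psi(s)\ge0$, then $\int_{s-1}^{s+L_0}\psi^+\ge c_0|\psi|_s$.

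(ii) If $\|\psi\|=1$ and $\|\psi^+\|\le c_0$, then $\{\psi>0\}\cap[0,1]=[0,w)$ for some $w\in[0,1/4]$. If $w>0$, then $\dot\psi\le-c_0$ on $[0,w]$.

Suppose that (i) fails with $c_0=1/j$ and $L_0=j$ for every $j$. Shift each counterexample to $s=1$, normalize it, and pass to a limit. The limit is nonzero, is nonpositive on $[0,\infty)$, and vanishes at $1$. This zero is multiple, contrary to Lemma 2(a).

Counterexamples to (ii) with $c_0=1/j$ likewise have a nonzero limit $\psi\le0$. By Lemma 2(a), $\psi<0$ on $(0,\infty)$, and either $\psi(0)<0$ or $\dot\psi(0)<0$. Convergence in $C^1[0,1]$ then gives (ii) for large $j$, which is a contradiction.

Fix a small $\delta>0$, and let $\rho$ be large in terms of $\delta$, with $\varepsilon\le\delta$ in particular. The constants $C$ below do not depend on $\delta$. By Lemma 1(b), it suffices to find one generator that contains, for each $\psi$ with $\|\psi\|=1$, an admissible $f$ satisfying

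$$\int\psi f\ge(1-C\delta)H(\psi). \tag{9}$$

If $\|\psi^+\|>c_0$, Lemma 3 supplies such an $f$ in $V_{D_1}$, with $D_1$ independent of $\rho$. Assume from now on that $\|\psi^+\|\le c_0$, and take $w$ from (ii).

*Step 2: The initial pulse.* Choose a polynomial $\chi$ in $e^{-\tau}$ without constant term such that, for $\tau\ge0$,

$$0\le\chi\le1,\qquad\chi\le\delta\ \text{ on }[2,\infty),\qquad\int(1+\tau)\,|\chi-\mathbf 1_{[0,1]}|\,d\tau\le\delta .$$

A Bernstein polynomial of $\mathbf 1_{[1/e,1]}$ of high degree, evaluated at $e^{-\tau}$, has these properties. Indeed, it is monotone, is at most $e^{1-\tau}$ by Markov's inequality, and converges pointwise for $\tau\ne1$.

If $w\le\varepsilon$, set $f_0=0$, which loses at most $C\varepsilon^2$. Otherwise choose $w'=(1-\delta)^j\in[(1-\delta)w,w]$ and set $f_0(t)=\chi(t/w')$. Since $|\psi(t)|\le C|t-w|$, the loss is at most $C\delta w^2$, while (ii) gives $\|\psi^+\|\ge cw^2$. In either case,

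$$\int\psi f_0\ge\int_0^1\psi^+-C\delta H(\psi). \tag{10}$$

All possible functions $f_0$ together use $O_\delta(\ln\rho)$ exponentials.

*Step 3: The later pulses.* Let $g$ be the real even function with Fourier transform $e^{-\cosh\omega}$. Shifting the inversion contour by $\pm i$ gives $|g(t)|\le Ce^{-|t|}$. The probability density $K=g^2/\int_{\mathbb R}g^2$ satisfies

$$K(t)\le Ce^{-2|t|},\qquad|\hat K(\omega)|\le Ce^{-\cosh(\omega/2)}. \tag{11}$$

The second bound follows from the convolution formula and

$$\cosh\xi+\cosh(\omega-\xi)=2\cosh(\omega/2)\cosh(\xi-\omega/2)\ge\cosh(\omega/2)+\cosh(\xi-\omega/2).$$

Put $K_\delta(t)=K(t/\delta)/\delta$. Choose $T=C\ln(\rho/\delta)$ so that $e^{-T}\le\delta\varepsilon$ and $\int_T^\infty|\psi|\le\delta\varepsilon$ on the whole unit sphere of $E$. Define

$$S=\{s\in[1,T]:\psi(s)>0\},\qquad Q=K_\delta*\mathbf 1_S .$$

The differential equation of $E$ gives $|\psi(t)-\psi(s)|\le C|t-s|e^{C|t-s|}|\psi|_s$. For small $\delta$ and $s\ge1$, (11) then yields

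$$\left|\int\psi(t)K_\delta(t-s)\,dt-\psi(s)\right|\le C\delta|\psi|_s .$$

By (i) and Fubini's theorem, $\int_S|\psi|_s\,ds\le C\|\psi^+\|$. Therefore $\int\psi Q\ge\int_S\psi-C\delta\|\psi^+\|$.

The $2T$-periodic function $Q^\#=K_\delta*\mathbf 1_{S+2T\mathbb Z}$ takes values in $[0,1]$ and differs from $Q$ by at most $Ce^{-T}$ on $[0,T]$. Its Fourier coefficient at the frequency $\omega_j=\pi j/T$ has modulus at most $|\hat K(\delta\omega_j)|$. Let $f_1$ be its Fourier sum over $|\omega_j|\le(2/\delta)\ln(8T)$.

Every omitted frequency satisfies $\cosh(\delta\omega_j/2)\ge4T$. Hence, by (11) and for large $\rho$,

$$|f_1-Q^\#|\le C(T/\delta)e^{-2T}\le C\delta\varepsilon .$$

Combining these estimates with $H(\psi)\ge\varepsilon$ gives

$$\int\psi f_1\ge\int_1^\infty\psi^+-C\delta H(\psi). \tag{12}$$

The retained frequencies do not depend on $\psi$, and there are $O_\delta(T\ln T)$ of them.

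*Step 4: Assembly.* We have $f_1\le C\delta$ on $[0,1/2]$ and $f_0\le\delta$ on $[1/2,\infty)$. Also $-C\delta\varepsilon\le f_1\le1+C\delta\varepsilon$ everywhere. For a suitable constant $C_2$, the input

$$f=(1+C_2\delta)^{-1}e^{-\delta\varepsilon t}\,(f_0+f_1-\varepsilon)$$

is therefore admissible. The constant term satisfies $-\varepsilon\int\psi\ge\varepsilon\|\psi^-\|-\delta\|\psi^+\|$, and the exponential factor changes the integral by at most $C\delta\varepsilon$. Together with (10) and (12), this proves (9).

All exponents now have negative real part. With $V_{D_1}$, they span one generator of order $O_\delta(\ln\rho\,\ln\ln\rho)$. ∎

### E. Classification and Consequences for APC

**Theorem 5 (Three growth rates).** Under Assumption 1, fix $\Lambda>1$. As $\rho\to\infty$,

$$D(\rho,\Lambda)\asymp\bar D(\rho,\Lambda)\asymp\begin{cases}1,& m=0\ \text{ or }\ n=1,\\ \ln\rho\,\ln\ln\rho,& m\in\{1,2\}\ \text{ and }\ n\ge2,\\ \rho^{1/3},& m\ge3,\end{cases}$$

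with constants that depend on the plant and on $\Lambda$.

*Proof.* If $n=1$ and the pole is $\lambda$, the generator spanned by $e^{-\zeta t}$ achieves the factor $1+\zeta/\lambda$ for every $\zeta>0$. The case $m=0$ follows from Theorem 1. The second line follows from Theorems 3 and 4, and the third from Theorems 1 and 2. ∎

Now write (1) in strict-feedback form with output $x_1$, linear drifts, and constant gains $g_i$. The single-layer design of [1] uses the APIR $\dot u=\mathcal G(u)u_c-\mathcal F(u)$, where $\mathcal G>0$ between the actuator limits. For a reference $y_d$, its errors are

$$\varphi_1=x_1-y_d,\qquad\varphi_i=x_i-\eta_{i-1}\quad(2\le i\le n),\qquad\varphi_{n+1}=u-\eta_n .$$

With $\varphi_0=0$ and design gains $k_i>0$, the virtual controls $\eta_i$ are defined so that

$$\dot\varphi_i=-g_{i-1}\varphi_{i-1}-k_i\varphi_i+g_i\varphi_{i+1},\qquad i\le n. \tag{13}$$

The command is $u_c=(\mathcal F(u)+\dot\eta_n-g_n\varphi_n-k_{n+1}\varphi_{n+1})/\mathcal G(u)$. As long as $u$ lies between the limits, it gives

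$$\dot u=\dot\eta_n-g_n\varphi_n-k_{n+1}\varphi_{n+1}. \tag{14}$$

**Corollary 1 (Reach of single-layer APC).** Let the APIR limits be $-\Lambda/\rho$ and $\Lambda$.

(a) Suppose that, for each $x(0)\in\mathcal C_\rho$, some choice of design gains, APIR parameters, $u(0)$, and reference $y_d\in\mathcal S_R$ gives a bounded solution on $[0,\infty)$ with $u$ between the limits. Then $\Lambda\ge\Lambda_{n+1+R}(\rho)$. In particular, $\Lambda\ge c\rho/(n+1+R)^3$ if $m\ge3$.

(b) If $\Lambda>\bar\Lambda_R(\rho)$, there is a generator $V$ of order at most $R$ with the following property. For each $x(0)\in\mathcal C_\rho$ and any positive design gains, some $u(0)$ and some $y_d\in V$ give a solution with $u$ strictly between the limits, $u_c$ bounded, and $x(t)\to0$.

*Proof.* (a) The right side of (14) is linear in $x$, $u$, $y_d$, and the derivatives of $y_d$. Together with (1) and the equation of $y_d$, it forms an autonomous linear system with at most $n+1+R$ states. Thus $u\in\mathcal S_{n+1+R}$, and $u$ recovers $x(0)$. The last assertion follows from Theorem 2.

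(b) Choose $\Lambda'<\Lambda$ and a generator $V$ of order at most $R$ that recovers $\mathcal C_\rho$ within $\Lambda'\mathbb U_\rho$. Let $u\in V$ be such an input for $x(0)$. By (2), every component of $x$ belongs to $V$. Take $y_d=x_1$.

Along this trajectory $\varphi_1\equiv0$, so (13) gives $\varphi_2\equiv\dots\equiv\varphi_{n+1}\equiv0$. Hence (14) holds, and by uniqueness this is the APC trajectory. Since $u$ stays in a compact subinterval between the limits, $\mathcal G(u)$ is bounded away from zero and $u_c$ is bounded. ∎

**Remark 3.** Part (a) concerns the actual trajectories, so no sharper compatibility test or Lyapunov function can avoid it. It does not cover the barrier and two-layer designs of [1], whose closed loops are nonlinear even on a linear plant.

## IV. Illustrative Example

Consider the strict-feedback plant

$$\dot x_1=x_1+x_2,\qquad\dot x_2=-x_1+x_2+x_3,\qquad\dot x_3=\lambda x_3+u,$$

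whose poles are $1\pm i$ and $\lambda>0$. For a fixed factor $\Lambda>1$, Theorem 5 and Corollary 1 give the order of the reference generator that APC needs.

| Plant | $m$ | Order as $\rho\to\infty$ |
|---|---|---|
| First two equations, with $x_3$ as the input | $0$ | $O(1)$ |
| $\lambda>1$ | $1$ | $\Theta(\ln\rho\,\ln\ln\rho)$ |
| $0<\lambda\le1$ | $3$ | $\Theta(\rho^{1/3})$ |

Making the real pole less unstable thus raises the growth rate from nearly logarithmic to a power of $\rho$. At $\lambda=1$, the function in Lemma 2(b) is $q(t)=1-\cos(t-t_0)$. The difficult states are then those that the original actuator recovers with one full-strength pulse per period, of width comparable to $\rho^{-1/3}$.

## V. Conclusions

For controllable single-input antistable plants, a non-saturating linear time-invariant loop that uses an asymmetric actuator up to a fixed margin needs an order that is bounded, comparable to $\ln\rho\,\ln\ln\rho$, or comparable to $\rho^{1/3}$. Retuning the loop for each initial state changes none of these rates. Single-layer APC attains all three when it tracks a suitably initialized reference generator. At a fixed order and with $m\ge3$, its worst-case loss grows linearly in $\rho$, as does the loss from symmetrization.

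The constants have not been optimized, and no uniform decay rate is claimed for the generator in Theorem 4. Whether the constant $\pi^{-2}$ in Theorem 3 is sharp, and how rate limits change the classification, are left open.
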